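\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill $\square$\par\medskip}

\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\NNZ}{\NN_0}
\newcommand{\Cls}{\mathcal{CLS}}
\newcommand{\Usat}{\mathcal{USAT}}
\newcommand{\res}{\mathbin{\diamond}}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\semspace}{ss}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Asymmetric width and semantic space:\\ a short proof of the sharp bound}
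\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Beyersdorff and Kullmann generalised the width-space inequality of Atserias and Dalmau, showing that the asymmetric resolution width of an unsatisfiable clause-set is at most its semantic space, whatever the lengths of its clauses. We prove this theorem directly from the definitions, by two extremal choices and one resolution step.

  The same argument shows that asymmetric width is at most semantic space \emph{minus one}, as they conjectured. This bound is sharp. For bounded clause-length the argument also yields the original inequality of Atserias and Dalmau.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many lower bounds for resolution are obtained by way of \emph{width}, the length of the longest clause in a refutation. Ben-Sasson and Wigderson \cite{BW01} turned lower bounds on width into lower bounds on size. Atserias and Dalmau \cite{AD08} did the same for \emph{space}, the number of clauses held in memory at one time \cite{ET01,ABRW02}. In both results the maximal length of an axiom is subtracted from the width, so they say little about clause-sets with long clauses. A remedy is the \emph{asymmetric width} $\whd(F)$ of Kullmann \cite{Ku99}, based on Kleine B\"uning's $k$-resolution \cite{Kl93}, which charges a resolution step only for its shorter parent.

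Beyersdorff and Kullmann \cite[Theorem 6.4]{BK13} (see also \cite{BK14}) proved
\begin{equation}\label{eq:BK}
  \whd(F) \le \semspace(F)
\end{equation}
for all unsatisfiable clause-sets $F$. Here $\semspace(F)$ is \emph{semantic space}, in the version where one step may replace the whole memory by any set of its logical consequences. They conjectured \cite[Conjecture 6.8]{BK13} that even
\begin{equation}\label{eq:sharp}
  \whd(F) + 1 \le \semspace(F).
\end{equation}
The purpose of this note is a two-paragraph proof of \eqref{eq:sharp}, and thus of \eqref{eq:BK}.

\subsection{Proofs via consistency notions}

The proof of \eqref{eq:BK} in \cite{BK13} follows the plan of \cite{AD08}. First, large width is characterised by the existence of a family of partial assignments with an extension property \cite[Theorem 5.13]{BK13}. Then an induction along the memory configurations shows that each of them is satisfied by a member of this family \cite[Lemma 6.1]{BK13}. Such families have further uses, for example in Bonacina's lower bound on total space \cite{Bo16}. Further connections between notions of width and of space are studied in \cite{PR22,Pa23}.

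\subsection{Proofs via negated configurations}

The simplest earlier proof of the Atserias--Dalmau inequality known to us is by Filmus, Lauria, Mik\v{s}a, Nordstr\"om and Vinyals \cite[Section 3]{FLMNV15}, who report that Razborov independently found a similar one. They expand the negation of each configuration into a clause-set, characterise its clauses semantically, and show how these clause-sets behave under implication. The negated configurations are then listed in reverse order and connected by resolution and weakening. Their theorem concerns symmetric width and resolution space. However, in their simulation of an axiom download each step has one short parent, so after elimination of weakening the construction can also be read as a proof of \eqref{eq:BK}. This is the work closest to ours.

\subsection{The direct argument}

We call a partial assignment \emph{safe} if it falsifies no \emph{short} derivable clause. We then look only at the last configuration which has a safe satisfying assignment, and there a single resolution step gives a contradiction. No characterisation of width and no extension property is needed. Nor are configurations negated, or weakening steps introduced and removed.

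Three ideas are taken from earlier work. Shrinking a satisfying assignment to one literal per clause is standard in space lower bounds \cite{ET01,ABRW02,AD08}. Testing assignments against the closure under restricted resolution comes from \cite{AD08,BK13}. And our resolution step corresponds to one link of the chain by which \cite{FLMNV15} resolves away the literals of a downloaded axiom. Our contribution is to combine them so that the intermediate constructions disappear, and to test against only the short clauses of the asymmetric closure, which gives \eqref{eq:sharp} at no extra cost. We are not aware of an earlier proof of \eqref{eq:sharp}.

\subsection{Overview on results}

\begin{enumerate}
\item Theorem \ref{thm:main}: $\whd(F) + 1 \le \semspace(F)$ for all unsatisfiable $F$.
\item Corollary \ref{cor:sat}: the same for the extensions of both measures to all clause-sets.
\item Example \ref{exp:sharp}: equality occurs for every value of $\whd$.
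\item Corollary \ref{cor:sym}: symmetric width is at most $\semspace(F) + r - 2$ for unsatisfiable $F$ with clauses of length at most $r$, where $r \ge 1$.
\end{enumerate}
The proofs use only the definitions of Section \ref{sec:prelim}.

\section{Preliminaries}
\label{sec:prelim}

All measures are those of \cite{BK13}. We keep the notation used there, except that partial assignments are written as sets of literals.

\subsection{Clause-sets}

The complement of a literal $x$ is $\ol{x}$, and $\ol{L} := \set{\ol{x} : x \in L}$. A \textbf{clause} is a finite set $C$ of literals with $C \cap \ol{C} = \es$, and its length is $\abs{C}$. A \textbf{clause-set} $F$ is a finite set of clauses, and $c(F) := \abs{F}$. We write $\bot$ for the empty clause and $\top$ for the empty clause-set.

A \textbf{partial assignment} $\vp$ is given by the finite set of literals it makes true, so $\vp \cap \ol{\vp} = \es$. It \textbf{satisfies} a clause $C$ if $C \cap \vp \ne \es$, and \textbf{falsifies} it if $C \sse \ol{\vp}$. It satisfies a clause-set if it satisfies each of its clauses. By $F \models G$ we mean that every partial assignment satisfying $F$ satisfies $G$; since clauses contain no complementary literals, this is ordinary logical implication. $\Cls$ denotes the set of all clause-sets, and $\Usat$ the set of those satisfied by no partial assignment.

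\subsection{Resolution and width}

\begin{defi}\label{def:width}
  Clauses $C, D$ are \textbf{resolvable} if $C \cap \ol{D} = \set{x}$ for some literal $x$, and then their \textbf{resolvent} is $C \res D := (C \cup D) \sm \set{x, \ol{x}}$. For $k \in \NNZ$ this is a \textbf{$k$-resolution step} if $\min(\abs{C},\abs{D}) \le k$. Let $\cl_k(F)$ be the closure of $F$ under $k$-resolution steps. For $F \in \Usat$:
  \begin{itemize}
  \item the \textbf{asymmetric width} $\whd(F)$ is the least $k \in \NNZ$ with $\bot \in \cl_k(F)$;
  \item the \textbf{symmetric width} $\wid(F)$ is the least $k \in \NNZ$ such that $\bot$ has a resolution derivation from $F$ in which all clauses have length at most $k$.
  \end{itemize}
\end{defi}
Remarks:
\begin{enumerate}
\item The elements of $\cl_k(F)$ are exactly the conclusions of those resolution trees with axioms in $F$ which use only $k$-resolution steps. So we have the same measure as \cite[Definition 2.6]{BK13}.
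\item The clauses of $\cl_k(F)$ may be longer than $k$; in particular $F \sse \cl_k(F)$.
\end{enumerate}

\subsection{Space complexity}

\begin{defi}\label{def:space}
  Let $F \in \Cls$ and $s \in \NN$. Clause-sets $F_1, \dots, F_p$, each with at most $s$ clauses, form a \textbf{semantic $s$-sequence for $F$} if $F_1 = \top$, and for each $i < p$ the step from $F_i$ to $F_{i+1}$ is
  \begin{enumerate}
  \item an \textbf{inference}: $F_i \models F_{i+1}$, or
  \item an \textbf{axiom download}: $F_{i+1} = F_i \cup \set{C}$ for some $C \in F$.
  \end{enumerate}
  The sequence is \textbf{complete} if $F_p \in \Usat$. The \textbf{semantic space} $\semspace(F)$ of $F \in \Usat$ is the least $s$ for which $F$ has a complete semantic $s$-sequence.
\end{defi}

This is the variant \cite[Definition 3.1]{BK13} of the measure from \cite{ABRW02}. The $F_i$ are called \emph{configurations}.

\subsection{Extension of measures to satisfiable clause-sets}
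\label{sec:ext}

Let $\vp * F := \set{C \sm \ol{\vp} : C \in F,\ C \cap \vp = \es}$. For $h \in \set{\whd, \semspace}$ and satisfiable $F \ne \top$, the value $h(F)$ is the maximum of $h(\vp * F)$ over all $\vp$ with $\vp * F \in \Usat$. Finally $\whd(\top) := 0$ and $\semspace(\top) := 1$, the least values taken on $\Usat$.

\section{Semantic space}
\label{sec:main}

\subsection{The relation to asymmetric width}

\begin{thm}\label{thm:main}
  Every $F \in \Usat$ fulfils $\whd(F) + 1 \le \semspace(F)$.
\end{thm}
\begin{prf}
Let $k := \semspace(F) - 1$, let $F_1, \dots, F_p$ be a complete semantic $(k+1)$-sequence for $F$, and suppose $\bot \notin F^* := \cl_k(F)$. Call a partial assignment \emph{safe} if it falsifies no clause of $F^*$ of length at most $k$. The empty assignment is safe and satisfies $F_1$. Take the largest $i$ such that some safe $\vp$ satisfies $F_i$. Then $i < p$, and $\vp$ does not satisfy $F_{i+1}$. So the next step is not an inference, and $F_{i+1} = F_i \cup \set{C}$ for some $C \in F$ with $C \cap \vp = \es$. In particular $C \notin F_i$, whence $c(F_i) \le k$. Subsets of $\vp$ are safe, so by keeping just one true literal for each clause of $F_i$ we may assume $\abs{\vp} \le k$.

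Among the clauses $E \in F^*$ with $E \sse C \cup \ol{\vp}$, of which $C$ is one, choose one with $\abs{E \sm \ol{\vp}}$ minimal. There is a literal $x \in E \sm \ol{\vp}$, since otherwise the safe $\vp$ would falsify $E$, with $\abs{E} \le \abs{\vp} \le k$. As $x \in C$, the partial assignment $\vp \cup \set{x}$ satisfies $F_{i+1}$. By the choice of $i$ it falsifies some $D \in F^*$ with $\abs{D} \le k$, and $\ol{x} \in D$ because $\vp$ is safe. From $\ol{D} \sse \vp \cup \set{x}$ and $E \cap \vp = \es$ we get $E \cap \ol{D} = \set{x}$. So a $k$-resolution step yields
\begin{equation}\label{eq:step}
  E \res D \in F^*, \qquad E \res D \sse (E \sm \set{x}) \cup \ol{\vp},
\end{equation}
contradicting the choice of $E$. Hence $\bot \in F^*$, that is, $\whd(F) \le k$.
\end{prf}

\noindent Remarks:
\begin{enumerate}
\item The assignment $\vp \cup \set{x}$ can have $k+1$ literals. Bounding $\abs{D}$ by this number, in the manner of \cite{BK13}, gives only \eqref{eq:BK}. Here $D$ is short by the definition of safety, and the only assignment whose size matters is $\vp$ itself.
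\item The case $k = 0$ is included, and the sequence is arbitrary: it may repeat configurations or use variables not occurring in $F$.
\end{enumerate}

\begin{corol}\label{cor:sat}
  Every $F \in \Cls$ fulfils $\whd(F) + 1 \le \semspace(F)$.
\end{corol}
\begin{prf}
For $F = \top$ this holds by definition. For any other satisfiable $F$, apply Theorem \ref{thm:main} to each unsatisfiable $\vp * F$ and take maxima.
\end{prf}

The full clause-sets, also considered in \cite{BK13}, show that the bound is sharp.

\begin{examp}\label{exp:sharp}
  For $n \in \NNZ$ let $A_n$ consist of the $2^n$ clauses whose variables are exactly $v_1, \dots, v_n$. For $k < n$ no $k$-resolution step applies to $A_n$, so $\whd(A_n) \ge n$.

  Conversely, a clause $C$ whose variables are exactly $v_1, \dots, v_j$ can be added to any configuration using at most $n-j+1$ additional places. For $j = n$ this is a download. For $j < n$ we inductively add $C \cup \set{v_{j+1}}$ and then $C \cup \set{\ol{v_{j+1}}}$, and replace the added clauses by $C$. The case $j = 0$ gives $\semspace(A_n) \le n+1$. By Theorem \ref{thm:main} we obtain $\whd(A_n) = n$ and $\semspace(A_n) = n+1$.
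\end{examp}

\subsection{The relation to symmetric width}

To recover the inequality of Atserias and Dalmau, it suffices to count the literals of the resolvent in \eqref{eq:step}.

\begin{corol}\label{cor:sym}
  Let $r \ge 1$, and let all clauses of $F \in \Usat$ have length at most $r$. Then $\wid(F) \le \semspace(F) + r - 2$.
\end{corol}
\begin{prf}
Let $k := \semspace(F) - 1$. If $k = 0$, then $\bot \in \cl_0(F) = F$ by Theorem \ref{thm:main}, and $\wid(F) = 0$. Otherwise all axioms have length at most $w := k + r - 1$. Let now $F^*$ be the closure of $F$ under those $k$-resolution steps whose resolvent has length at most $w$. The proof of Theorem \ref{thm:main} needs from $F^*$ only that it contains $F$ and the resolvent in \eqref{eq:step}. This resolvent is a subset of $(C \sm \set{x}) \cup \ol{\vp}$, and so has length at most $(r-1) + k = w$. Thus the same proof shows $\bot \in F^*$.
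\end{prf}

\noindent Remarks:
\begin{enumerate}
\item In \cite{FLMNV15} each step of a refutation adds or erases a single clause, and $\bot \notin F$ is assumed. Such a refutation in space $s$ gives $\semspace(F) \le s-1$, by essentially the reordering used there. Omit idle steps, and stop just before $\bot$ is first inferred. Each configuration with $s$ clauses now lies between an addition and an erasure. If the added clause was inferred or is the erased one, merge the two steps into one inference; otherwise swap them.
\item So Corollary \ref{cor:sym} includes the bound $\wid(F) \le s + r - 3$ of \cite[Theorem 3.1]{FLMNV15}.
\end{enumerate}

\section{Conclusion and outlook}

The inequality between asymmetric width and semantic space comes down to one axiom download: the one after which no safe assignment satisfies the memory any more. Examining this step alone gives the sharp bound. The characterisations of width by games and by consistent families in \cite{AD08,BK13} are not reproved here, and they remain useful for bounding the width of concrete clause-sets. It would be interesting to know whether a similarly direct argument yields the quadratic lower bound on total space from \cite{Bo16}.

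\end{document}
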